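\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\CF}{\mathscr{C}_{\Fcal}}
\newcommand{\Cpres}{C^\star_{\mathrm{Pres}}}
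\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\wh}{\widehat}
\newcommand{\ur}{\underline{r}}
\newcommand{\uV}{\underline{V}}

\title{A Short Proof of the Pessimistic Minimax Guarantee\\
for Public-Private Information Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{liu2026}, an
$\tilde O(1/\sqrt n)$ exploitability bound for offline learning in zero-sum
games with a public context and private types. Their algorithm solves each
context separately, so its output is maximin under every weighting of the
contexts. Weighting them by their observed frequencies makes the estimated
conditional beliefs disappear from the analysis, and the only probabilistic fact
still needed is the lower tail of a binomial. For the same algorithm, the proof
removes the sample-size requirement and improves the bound by a factor of order
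$\sqrt{|\Xcal_1||\Xcal_2||\Acal_2|}$, where $\Xcal_1,\Xcal_2$ are the type spaces
and $\Acal_2$ is the opponent's action space. The same comparison also yields
their guarantees for no-regret optimization and general function approximation.
\end{abstract}

\section{Introduction}

An offline learner must choose a policy from data that some other policy
collected. Pessimism protects it against the resulting distribution shift: if it
optimizes a lower estimate of the reward, it pays only for the uncertainty along
a good comparator \citep{jin2021,rashidinejad2021}. In two-player zero-sum games
the comparator is an equilibrium policy, and the data must cover the opponent's
replies to it \citep{cui2022a,zhong2022}.

\citet{liu2026} carry this approach to games in which each player sees a public
context and a private type. The learner now also estimates a belief, the
distribution of the types given the context. Their main result (their
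Theorem~4.1) bounds the exploitability of a pessimistic algorithm,
\texttt{PPA-Exact}. Its proof, the only one we know of, spends much of its effort
on the belief. It conditions on the context counts, bounds each belief's expected
$L_1$ error, applies McDiarmid's inequality, treats unobserved contexts
separately, and dominates the belief error by a multiple of the reward bonus. A
further concentration event, which requires a minimum sample size, then controls
the bonus.

None of this work on conditional beliefs is necessary. The algorithm's optimality
condition holds at every context, so we may average it with any weights,
including weights that depend on the data. With the observed context frequencies
as weights, the random denominator of the empirical belief cancels:
\begin{equation}
\label{eq:cancel}
\frac{N(c)}{n}\cdot\frac{N(c,x^1,x^2)}{N(c)}=\frac{N(c,x^1,x^2)}{n}.
\end{equation}
What remains is a binomial frequency. Our contributions are the following.
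\begin{itemize}[leftmargin=*]
\item \textbf{A Simpler Proof in Finite Settings:} We derive the theorem from a
deterministic comparison (Lemma~\ref{lem:compare}), the binomial lower tail, and
Cauchy--Schwarz. The whole argument is in Appendices~\ref{pf:compare}
and~\ref{pf:finite}.
\item \textbf{A Stronger Guarantee:} The resulting bound
(Theorem~\ref{thm:finite}) holds for every $n$ and is smaller than the original
on every instance. It shows that the cost of learning the belief does not depend
on coverage.
\item \textbf{One Comparison for All Three Algorithms:} The same lemma gives the
other two learning theorems of \citet{liu2026}, with constants no larger than
theirs (Theorem~\ref{thm:fa} and Corollary~\ref{cor:mwu}).
\end{itemize}

\section{Preliminaries}

We use the model of \citet{liu2026}, in which all spaces are finite. A state
$s=(c,x^1,x^2)\in\Scal=\Ccal\times\Xcal_1\times\Xcal_2$ consists of a public
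context and two private types, and has unknown distribution $\rho$. After the
joint action $a=(a^1,a^2)\in\Acal=\Acal_1\times\Acal_2$, Player~2 pays Player~1
the amount $r(s,a)\in[-1,1]$.

\subsection{Prescriptive Policies and the Public Belief}

Player $i$ sees only $(c,x^i)$ and chooses from the set $\Pi_i$ of maps
$\Ccal\times\Xcal_i\to\Delta(\Acal_i)$. A pair $(\pi,\nu)\in\Pi_1\times\Pi_2$
induces the distribution
\[
d^{\pi,\nu}(s,a)=\rho(s)\,\pi(a^1\mid c,x^1)\,\nu(a^2\mid c,x^2).
\]
We factor $\rho(s)=\rho_\Ccal(c)\,b(x^1,x^2\mid c)$ and call $b$ the
\textbf{public belief}.

\subsection{Offline Data and the Exploitability Gap}

The dataset $\Dcal$ contains $n$ i.i.d.\ pairs $(s^{(k)},a^{(k)})$ from a
distribution $d^\rho$ with state marginal $\rho$, together with the rewards
$r^{(k)}=r(s^{(k)},a^{(k)})$. Rewards are thus deterministic, as in
\citet{liu2026}; Remark~\ref{rem:noise} covers noise. Define
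\[
V(\pi,\nu)=\E_{d^{\pi,\nu}}[r],\qquad
V^\star=\max_{\pi\in\Pi_1}\min_{\nu\in\Pi_2}V(\pi,\nu),\qquad
\Gap(\pi)=V^\star-\min_{\nu\in\Pi_2}V(\pi,\nu).
\]
Throughout, $\pi_\star$ is a fixed policy attaining $V^\star$, and
$\delta\in(0,1)$.

\section{Coverage and Comparison Analysis}

In this section, we state the coverage condition and reduce exploitability to two
estimation errors.

\subsection{Unilateral Coverage}

\begin{assumption}[Coverage of the Opponent's Deviations]
\label{ass:cover}
There is a finite $C^\star$ such that
$d^{\pi_\star,\nu}(s,a)\le C^\star d^\rho(s,a)$ for all $\nu\in\Pi_2$ and all
$(s,a)$.
\end{assumption}

Summing over $(s,a)$ shows that $C^\star\ge1$. The coefficient $\Cpres$ of
\citet{liu2026} is the least constant for which some Nash equilibrium satisfies
both this condition and its counterpart for Player~1's deviations. Equilibrium
policies attain $V^\star$, so their hypothesis $\Cpres<\infty$ gives
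Assumption~\ref{ass:cover} with $C^\star=\Cpres$.

\subsection{Reweighting the Public Contexts}

An estimated belief $\wh b$ and an estimated reward $\ur$ define, at each context
$c$, the objective
\begin{equation}
\label{eq:L}
L_c(\pi,\nu)=\sum_{x^1,x^2}\wh b(x^1,x^2\mid c)\sum_{a}
\pi(a^1\mid c,x^1)\,\nu(a^2\mid c,x^2)\,\ur(c,x^1,x^2,a).
\end{equation}
Call $\pi$ \textbf{$\epsilon$-maximin} if
$\min_\nu L_c(\pi,\nu)\ge\max_{\pi'}\min_\nu L_c(\pi',\nu)-\epsilon$ for every
$c$. Call $\wh\nu\in\Pi_2$ an \textbf{empirical best response} if it minimizes
$L_c(\pi_\star,\cdot)$ for every $c$. A deterministic one exists, because
$L_c(\pi_\star,\nu)$ is a linear function of
$(\nu(\cdot\mid c,x^2))_{x^2\in\Xcal_2}$ and is minimized at a vertex of
$\Delta(\Acal_2)^{\Xcal_2}$.

\begin{lemma}[Comparison under Arbitrary Context Weights]
\label{lem:compare}
Suppose $-1\le\ur\le r$. Let $\pi$ be $\epsilon$-maximin and let $\wh\nu$ be an
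empirical best response. For any $w\in\Delta(\Ccal)$, the distribution
$\wh\rho(s)=w(c)\,\wh b(x^1,x^2\mid c)$ satisfies
\[
\Gap(\pi)\le 2\|\rho-\wh\rho\|_1+\E_{d^{\pi_\star,\wh\nu}}[r-\ur]+\epsilon .
\]
\end{lemma}

Appendix~\ref{pf:compare} contains the proof. The lemma is deterministic, so $w$
may be chosen after seeing the data.

\section{Offline Learning in Finite Games}
\label{sec:finite}

We now recall \texttt{PPA-Exact} and state its guarantee.

\subsection{Empirical Estimators and the Algorithm}

Let $N(s,a)$, $N(s)$ and $N(c)$ count the occurrences in $\Dcal$ of a
state-action pair, a state and a context. Let $\wh r(s,a)$ be the mean logged
reward at $(s,a)$, taken to be $0$ if $N(s,a)=0$. With
$\iota=\log(4|\Scal||\Acal|/\delta)$, set
\[
\beta(s,a)=\sqrt{\frac{2\iota}{N(s,a)\vee1}},\qquad
\ur=\max\{\wh r-\beta,\,-1\},\qquad
\wh b(x^1,x^2\mid c)=\frac{N(c,x^1,x^2)}{N(c)}.
\]
If $N(c)=0$, then $\wh b(\cdot\mid c)$ is an arbitrary distribution.
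\texttt{PPA-Exact} returns a $0$-maximin policy $\wh\pi$ for the resulting
objectives \eqref{eq:L}.

\subsection{Sample Complexity Analysis}

\begin{theorem}
\label{thm:finite}
Let $n\ge1$ and let Assumption~\ref{ass:cover} hold. With probability at least
$1-\delta/2$, every $\epsilon$-maximin policy $\pi$ satisfies
\begin{equation}
\label{eq:main}
\Gap(\pi)\le\sqrt{\frac{32\,|\Scal|\,\iota}{n}}
+\sqrt{\frac{12\,C^\star|\Scal||\Acal_1|\,\iota}{n}}+\epsilon .
\end{equation}
In particular, if $\Cpres<\infty$, then with that probability the output of
\textup{\texttt{PPA-Exact}} satisfies
\begin{equation}
\label{eq:original}
\Gap(\wh\pi)\le2(2+2\kappa_b)\sqrt{\frac{\Cpres|\Scal||\Acal|\,\iota}{n}},
\qquad \kappa_b=\frac{\sqrt{|\Xcal_1||\Xcal_2|}+\sqrt2}{\sqrt2}.
\end{equation}
\end{theorem}

Theorem~4.1 of \citet{liu2026} asserts \eqref{eq:original} with probability
$1-\delta$, provided that $n\ge 8\log(2|\Scal||\Acal|/\delta)/d^\rho_{\min}$,
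where $d^\rho_{\min}$ is the least positive value of $d^\rho$. It is therefore
contained in Theorem~\ref{thm:finite}.

\paragraph{Proof Sketch.}
With high probability, no count falls more than $\sqrt{2np\iota}$ below its mean
$np$. By \eqref{eq:cancel}, the first term of Lemma~\ref{lem:compare} is a
multiple of the total shortfall of the state counts. For the second term, the
same inequality gives $n\,d^\rho\,(r-\ur)^2\le12\iota$ at every state-action
pair, visited or not. Cauchy--Schwarz finishes both estimates.
Appendix~\ref{pf:finite} gives the complete proof.

\section{General Function Approximation}
\label{sec:fa}

Lemma~\ref{lem:compare} does not depend on how $\wh b$ and $\ur$ were obtained.
We next apply it to \texttt{PPA-PMD}, the function-approximation method of
\citet{liu2026}. This section is not needed for Theorem~\ref{thm:finite}.

\subsection{Offline Estimation and Actor Updates}

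Let $\Bcal$ be a finite class of beliefs and
$\Fcal\subseteq[-1,1]^{\Scal\times\Acal}$ a finite class of rewards. The belief
$\wh b$ maximizes the likelihood of the logged types given their contexts over
$\Bcal$. Write $\Lcal_\Dcal(f)=\frac1n\sum_k(f(s^{(k)},a^{(k)})-r^{(k)})^2$. For a
tolerance $\tau\ge0$, the version space and the pessimistic reward are
\[
\Fcal(\tau)=\Big\{f\in\Fcal:\Lcal_\Dcal(f)\le
\min_{f'\in\Fcal}\Lcal_\Dcal(f')+\tau\Big\},\qquad
\ur(s,a)=\min_{f\in\Fcal(\tau)}f(s,a).
\]
Two actors then generate policies $(\pi_t,\nu_t)_{t=1}^T$ for the objectives
\eqref{eq:L}, and the output is $\bar\pi=\frac1T\sum_t\pi_t$.

\subsection{Theoretical Analysis}

The hypotheses are those of \citet{liu2026}.

\begin{assumption}[Realizability]
\label{ass:real}
$r\in\Fcal$ and $b\in\Bcal$.
\end{assumption}

\begin{assumption}[Function-Class Coverage]
\label{ass:facover}
There is a finite $\CF$ such that, for all $\nu\in\Pi_2$ and all
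$\Gcal\subseteq\Fcal$ containing $r$,
\[
\E_{d^{\pi_\star,\nu}}\Big[\max_{f\in\Gcal}(f-r)^2\Big]
\le\CF\max_{f\in\Gcal}\E_{d^\rho}\big[(f-r)^2\big].
\]
\end{assumption}

\begin{assumption}[Actor Regret]
\label{ass:regret}
For all $c\in\Ccal$, $\pi\in\Pi_1$ and $\nu\in\Pi_2$,
\[
\sum_{t=1}^T\big[L_c(\pi,\nu_t)-L_c(\pi_t,\nu_t)\big]\le R_1(T),\qquad
\sum_{t=1}^T\big[L_c(\pi_t,\nu_t)-L_c(\pi_t,\nu)\big]\le R_2(T).
\]
\end{assumption}

\begin{theorem}[Exploitability with Function Approximation]
\label{thm:fa}
Let Assumptions~\ref{ass:real}--\ref{ass:regret} hold, and put
$\iota_\Fcal=\log(2|\Fcal|/\delta)$ and $\iota_\Bcal=\log(2|\Bcal|/\delta)$. With
probability at least $1-\delta$,
\[
\Gap(\bar\pi)\le\sqrt{\CF\Big(2\tau+\frac{8\iota_\Fcal}{n}\Big)}
+4\sqrt{\frac{2\iota_\Bcal}{n}}+\frac{R_1(T)+R_2(T)}{T}.
\]
\end{theorem}

Theorem~5.4 of \citet{liu2026} takes $\tau=136\,\iota_\Fcal/n$. Our first term is
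then $\sqrt{280\,\CF\iota_\Fcal/n}$, theirs is $2\sqrt{272\,\CF\iota_\Fcal/n}$,
and the other terms agree.

\paragraph{Proof Sketch.}
Small regret makes $\bar\pi$ approximately maximin, so Lemma~\ref{lem:compare}
applies, this time with $w=\rho_\Ccal$. One exponential Markov inequality bounds
both errors: we apply it to log-likelihood ratios for the belief and to squared
errors for the reward. Appendix~\ref{pf:fa} gives the complete proof.

\section{Related Work}

\paragraph{Pessimism in Offline Learning.}
Charging a pessimistic learner only for the comparator's uncertainty, and summing
that uncertainty by Cauchy--Schwarz, is standard
\citep{jin2021,rashidinejad2021}. Our inequality $np\le2N+2\iota$ is a variant of
Lemma~A.1 of \citet{xie2021b}, which also controls a binomial count at every
sample size. Version-space pessimism follows \citet{xie2021a}.
Lemma~\ref{lem:exp} and its use for maximum likelihood are classical; see
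\citet{zhang2006}.

\paragraph{Offline Zero-Sum Games.}
\citet{cui2022a} and \citet{zhong2022} identified unilateral coverage and
analyzed pessimism under it. \citet{cui2022b} and \citet{yan2022} reduced the
dependence on the numbers of actions from their product to their sum, and we take
the use of a deterministic best response from this line of work. These papers
treat fully observed games, where no belief over private types is estimated, so
their theorems do not cover \texttt{PPA-Exact}.

\paragraph{Private Information and Estimated Games.}
The model, the algorithms and the theorems reproved here are due to
\citet{liu2026}. We keep their comparison with the empirical best response and
their observation that $\ur\le r$ holds surely. Their proofs average over
contexts with the true marginal $\rho_\Ccal$, as we do in Section~\ref{sec:fa}.
The factor $2$ in Lemma~\ref{lem:compare} is the usual price of solving a uniform
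approximation of a game; see, for example, \citet{viqueira2019}. What we add is
the data-dependent choice of context weights, together with the observation that
a single one-sided bound on the counts then controls both errors.

\section{Conclusion}

The guarantee for \texttt{PPA-Exact} does not require any individual belief to be
accurate. Once the contexts are weighted by their observed frequencies, it is
enough that no state or state-action pair is badly undersampled. This gives a
shorter proof and a smaller bound, valid at every sample size. The reweighting
uses the absence of transitions, and we do not address multi-stage games.

\section*{AI Use Statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{No-Regret Optimization}
\label{app:regret}

This appendix concerns only the iterative algorithms. It uses the standard
passage from regret to approximate optimality \citep{freund1999}.

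\begin{lemma}[Averaged Iterates]
\label{lem:regret}
Under Assumption~\ref{ass:regret}, $\bar\pi$ is $\epsilon$-maximin with
$\epsilon=(R_1(T)+R_2(T))/T$.
\end{lemma}

\begin{proof}
Add the two regret bounds and divide by $T$. By linearity, for all $c$, $\pi$ and
$\nu$,
\[
L_c(\bar\pi,\nu)+\epsilon\ge\frac1T\sum_tL_c(\pi,\nu_t)
\ge\min_{\nu'}L_c(\pi,\nu').\qedhere
\]
\end{proof}

The algorithm \texttt{PPA-Learning} of \citet{liu2026} uses the estimators of
Section~\ref{sec:finite} and runs multiplicative weights at each observation
$(c,x^i)$. It starts from uniform policies and uses the step size
$\eta=\sqrt{(\log m)/T}$, where $m=\max\{|\Acal_1|,|\Acal_2|\}$. The payoff of an
action is the conditional mean of $\ur$ for Player~1, and of $-\ur$ for Player~2,
under $\wh b$ and the opponent's current policy. The next corollary contains
their Theorem~A.1, whose bound is the right side of \eqref{eq:original} plus
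$4\sqrt{(\log m)/T}$.

\begin{corollary}
\label{cor:mwu}
Under Assumption~\ref{ass:cover}, with probability at least $1-\delta/2$, the
average policy $\bar\pi$ of \textup{\texttt{PPA-Learning}} satisfies
\eqref{eq:main} with $\epsilon=3\sqrt{(\log m)/T}$.
\end{corollary}

\begin{proof}
The case $m=1$ is trivial. Otherwise, multiplicative weights on at most $m$
actions with payoffs in $[-1,1]$ has regret at most
$(\log m)/\eta+\eta T/2=\frac32\sqrt{T\log m}$
\citep[Theorem~2.2, rescaled]{cesa2006}. Averaging over
$x^i\sim\wh b(\cdot\mid c)$ gives Assumption~\ref{ass:regret} with this value of
$R_1(T)$ and $R_2(T)$. Apply Lemma~\ref{lem:regret} and
Theorem~\ref{thm:finite}.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:compare}}
\label{pf:compare}

\begin{proof}
Write $\uV(\pi',\nu')=\E_{d^{\pi',\nu'}}[\ur]$. At any policy pair, $\uV$ and
$\sum_cw(c)L_c$ are the means of the same $[-1,1]$-valued function of $s$, under
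$\rho$ and $\wh\rho$ respectively. They therefore differ by at most
$\|\rho-\wh\rho\|_1$.

Fix $\nu\in\Pi_2$. By the choice of $\pi$ and $\wh\nu$, we have
$L_c(\pi,\nu)\ge L_c(\pi_\star,\wh\nu)-\epsilon$ for every $c$. Averaging with
the weights $w$ and passing to $\uV$ on both sides gives
\[
\uV(\pi,\nu)\ge\uV(\pi_\star,\wh\nu)-2\|\rho-\wh\rho\|_1-\epsilon .
\]
On the left, $\uV(\pi,\nu)\le V(\pi,\nu)$ because $\ur\le r$. On the right,
$\uV(\pi_\star,\wh\nu)\ge V^\star-\E_{d^{\pi_\star,\wh\nu}}[r-\ur]$ because
$V(\pi_\star,\wh\nu)\ge V^\star$. Minimize over $\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
\label{pf:finite}

\begin{proof}
\textbf{Step 1: the good event.}
By the Chernoff bound, $N\sim\mathrm{Bin}(n,p)$ satisfies
\begin{equation}
\label{eq:tail}
np-N\le\sqrt{2np\iota}
\end{equation}
except with probability at most $e^{-\iota}$. (For $p>0$ and
$\lambda=\sqrt{2\iota/(np)}$, apply Markov's inequality at level $e^{2\iota}$ to
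$\E e^{\lambda(np-N)}\le e^{np(e^{-\lambda}-1+\lambda)}\le
e^{np\lambda^2/2}=e^\iota$.) Hence \eqref{eq:tail} holds for all the counts
$N(s)$ and $N(s,a)$, except with probability at most
$2|\Scal||\Acal|e^{-\iota}=\delta/2$. We work on this event.

\textbf{Step 2: the state distribution.}
Take $w(c)=N(c)/n$. Then $\wh\rho(s)=N(s)/n$ for every $s$, both sides being zero
when $N(c)=0$. Since $\rho$ and $\wh\rho$ have equal mass, \eqref{eq:tail} and
Cauchy--Schwarz give
\[
\|\rho-\wh\rho\|_1=2\sum_s\big(\rho(s)-\wh\rho(s)\big)_+
\le2\sum_s\sqrt{\frac{2\rho(s)\iota}{n}}\le\sqrt{\frac{8|\Scal|\iota}{n}} .
\]

\textbf{Step 3: the reward.}
Let $g=r-\ur$, and fix a pair $(s,a)$ with count $N$. If $N\ge1$, then $\wh r=r$,
so $g=\min\{\sqrt{2\iota/N},\,r+1\}$. If $N=0$, then $\wh r=0$ and $\beta>1$, so
$g=r+1$. In both cases $0\le g\le2$ and $Ng^2\le2\iota$. Since
$\sqrt{2np\iota}\le np/2+\iota$, \eqref{eq:tail} gives $nd^\rho\le2N+2\iota$.
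Therefore
\[
n\,d^\rho g^2\le2Ng^2+2\iota g^2\le12\iota\qquad\text{at every }(s,a).
\]
Choose $\wh\nu$ deterministic, so that $q=d^{\pi_\star,\wh\nu}$ is supported on at
most $|\Scal||\Acal_1|$ pairs. By Cauchy--Schwarz and Assumption~\ref{ass:cover},
\[
(\E_q[g])^2\le\E_q[g^2]\le C^\star\!\!\sum_{(s,a):\,q(s,a)>0}\!\!
d^\rho(s,a)\,g(s,a)^2\le\frac{12\,C^\star|\Scal||\Acal_1|\,\iota}{n}.
\]

As $-1\le\ur\le r$, Lemma~\ref{lem:compare} applies, and Steps~2 and~3 give
\eqref{eq:main}. For \eqref{eq:original}, take $\epsilon=0$ and
$C^\star=\Cpres\ge1$, and note that
$\sqrt{32}+\sqrt{12}<8+\sqrt8\le2(2+2\kappa_b)$.
\end{proof}

\begin{remark}[Noisy rewards]
\label{rem:noise}
Suppose that, given the logged pairs, the rewards are independent, lie in
$[-1,1]$, and have means $r(s^{(k)},a^{(k)})$. Hoeffding's inequality gives
$|\wh r-r|\le\beta$ at all visited pairs, except with probability at most
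$2|\Scal||\Acal|e^{-\iota}=\delta/2$. Then $0\le g\le2$ and $Ng^2\le8\iota$, so
\eqref{eq:main} holds with probability $1-\delta$ and with $24$ in place of $12$.
Since $\sqrt{32}+\sqrt{24}<8+\sqrt8$, the bound \eqref{eq:original} still follows.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:fa}}
\label{pf:fa}

We first record the inequality that takes the place of \eqref{eq:tail}.

\begin{lemma}[Exponential Markov Inequality]
\label{lem:exp}
Let $Z,Z_1,\dots,Z_n$ be i.i.d.\ on a finite set, and let $\Phi$ be a finite
family of functions from that set to $(-\infty,\infty]$. With probability at
least $1-\delta/2$, every $\phi\in\Phi$ satisfies
\[
1-\E e^{-\phi(Z)}\le\frac1n\sum_{k=1}^n\phi(Z_k)+\frac{\log(2|\Phi|/\delta)}{n}.
\]
\end{lemma}

\begin{proof}
Let $u$ be the left side. Then
$\E\exp\big(nu-\sum_k\phi(Z_k)\big)=e^{nu}(1-u)^n\le1$. Apply Markov's inequality
at level $2|\Phi|/\delta$ and take a union bound.
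\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fa}]
We use Lemma~\ref{lem:exp} twice, with total failure probability at most
$\delta$.

\textbf{Step 1: the belief.}
Use the functions $\phi=\frac12\log(b/b')$, $b'\in\Bcal$, on the support of
$\rho$. Take $w=\rho_\Ccal$, so that $\wh\rho=\rho_\Ccal\,\wh b$. At $b'=\wh b$
the sample mean of $\phi$ is nonpositive, because $\wh b$ maximizes the
likelihood and $b\in\Bcal$. Thus
$1-\sum_s\sqrt{\rho(s)\wh\rho(s)}\le\iota_\Bcal/n$, and Cauchy--Schwarz gives
\[
\|\rho-\wh\rho\|_1^2\le\sum_s\big(\sqrt{\rho(s)}-\sqrt{\wh\rho(s)}\big)^2
\sum_s\big(\sqrt{\rho(s)}+\sqrt{\wh\rho(s)}\big)^2
\le\frac{2\iota_\Bcal}{n}\cdot4 .
\]

\textbf{Step 2: the reward.}
Since $r\in\Fcal$ and $\Lcal_\Dcal(r)=0$, the version space is
$\{f\in\Fcal:\Lcal_\Dcal(f)\le\tau\}$ and contains $r$. Hence $-1\le\ur\le r$.
Use the functions $\phi=(f-r)^2/4\in[0,1]$, $f\in\Fcal$. As
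$1-e^{-\phi}\ge\phi/2$ on $[0,1]$, every $f\in\Fcal$ satisfies
$\E_{d^\rho}[(f-r)^2]\le2\Lcal_\Dcal(f)+8\iota_\Fcal/n$. Let $\wh\nu$ be any
empirical best response. Cauchy--Schwarz and Assumption~\ref{ass:facover}, used
only at $\nu=\wh\nu$ and $\Gcal=\Fcal(\tau)$, give
\[
\big(\E_{d^{\pi_\star,\wh\nu}}[r-\ur]\big)^2
\le\E_{d^{\pi_\star,\wh\nu}}\Big[\max_{f\in\Fcal(\tau)}(f-r)^2\Big]
\le\CF\Big(2\tau+\frac{8\iota_\Fcal}{n}\Big).
\]

Insert both bounds into Lemma~\ref{lem:compare}, with the $\epsilon$ of
Lemma~\ref{lem:regret}.
\end{proof}

\end{document}
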